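\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\widehat V}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title[Divergence of least-squares value iteration]{On the Divergence of Least-Squares Value Iteration for Optimal Switching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
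Least-squares value iteration for optimal switching can report unbounded profits as the number $N$ of decision dates in a fixed horizon grows. We determine which switching costs allow this. To each compact family of cost matrices we attach a number $\nu$, the value of a convex program. With exact regressions, and in the worst case over Markov chains, $L^2$-bounded payoffs and bases containing the constants, the reported value is bounded if and only if $\nu<0$. It is at least of order $\sqrt N$ if $\nu=0$, and of order $N$ if $\nu>0$. For a plant of on/off units with unit start-up and shut-down costs, the orders are $1$, $\sqrt N$ and $N$ for one, two, and three or more units. We also construct two fixed Brownian problems, with smooth state-dependent costs, on which linear regression reports a gain of order $N$ while its strategy loses order $N$. The first has three modes and concerns the large-sample limit. The second has $32$ modes and a terminal payoff, and the failure occurs with high probability for every sample size above $C\log N$.
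\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An operator who values a power plant by simulation must choose how often the model may change production mode. A finer time grid looks like a safe choice. It takes longer to compute, but it brings the model closer to the continuous-time \emph{optimal switching} (OS) problem. With a modest regression basis one expects a modest bias, and a strategy that does at least as well as a myopic one.

Andersson, Avelin and Olofsson \cite{AAO} compare regression methods within one backward induction algorithm for OS. They find that classical methods, ordinary least squares (OLS) among them, are often close to optimal on their benchmarks. Their theory bounds a single step of $k$-nearest neighbor ($k$-NN) regression, and they leave error propagation open. The switching costs in their benchmarks range from a single constant to sums of random fuel prices. We ask how far the good behavior of least squares extends over the costs that their assumptions allow.

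The danger is the following. A regression may predict that one mode is better than another by more than the cost of switching. The algorithm books the excess as profit, and the intercept of the next regression preserves it. If that regression also recreates the wrong prediction, the profit is booked again at every date. Whether this can be sustained is decided by the geometry of the costs.

The paper makes three contributions.
\begin{itemize}
\item \textbf{An exact criterion.} For a compact family $\C$ of cost matrices we define an index $\nu(\C)$. With exact regressions, the worst-case reported value over Markov chains, normalized payoffs and bases with an intercept is bounded in the number $N$ of dates if and only if $\nu(\C)<0$. It grows at least like $\sqrt N$ when $\nu=0$, and like $N$ when $\nu>0$ (Theorem~\ref{thm:main}).
\item \textbf{Sharp thresholds.} In the same worst-case sense, one, two and three on/off units with unit costs give the orders $1$, $\sqrt N$ and $N$. For $D\ge3$ modes and costs $s_i+s_j$ with prices $s_i\in[1,\kappa]$, the transition is at $\kappa=D/(D-2)$ (Corollary~\ref{cor}).
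\item \textbf{Divergence on fixed problems.} We give a three-mode Brownian problem on which OLS, with exact regressions or sufficiently many samples, reports a gain of order $N$ and loses order $N$ (Theorem~\ref{thm:three}). For costs bounded above and away from zero, three modes is the minimum. A second example, with $32$ modes and a bounded terminal payoff, fails in the same way for all sample sizes $M\ge C\log N$, with high probability (Theorem~\ref{thm:robust}).
\end{itemize}

\section{Literature overview}

The algorithm of \cite{AAO} regresses the previous value estimate. It is therefore the value iteration of Tsitsiklis and Van Roy \cite{TVR01}, as opposed to the regression on realized cash flows in \cite{LS}. For optimal stopping, the analysis of \cite{TVR01} rests on the fact that projection under the law of the state, and the maximum with a fixed payoff, are both nonexpansive in $L^2$. Even there, the resulting strategies have been seen to deteriorate on fine grids \cite{BKS}.

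Regression methods for OS were studied by Carmona and Ludkovski \cite{CL}. Convergence rates are known for local bases that are refined together with the time step \cite{ACLP,LM}. The maximum over modes is an oblique projection, and the fact that it can expand Euclidean distances is a recognized obstacle in the analysis of time discretization \cite{CEK}. That fact does not decide stability: by Corollary~\ref{cor}, uniform costs give bounded values for any number of modes.

In general Markov decision problems, least-squares value iteration has long been known to diverge in examples \cite{BM,TVR96}, while methods that only average their responses are stable \cite{Gor}. Oscillation of greedy policies is also well documented, see \cite{YS}. There are spectral criteria for a given instance, for policy evaluation \cite{PKBK} and for linear $Q$-learning \cite{LL}. Our setting is a favorable one for least squares, since the state is uncontrolled, it is sampled from its true law, and every mode is fitted at every sample. We know of no earlier criterion in terms of the switching costs, and of no earlier fixed OS problem on which refining the grid is proved to send the reported value to $+\infty$ and the realized value to $-\infty$.

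Two ideas in the proofs have precedents. Test functions that decrease along the directions of reflection are standard for obliquely reflected processes \cite{DI}. Turning the absence of a quadratic certificate into a destabilizing example is in the spirit of the lossless $S$-procedure \cite{MT}.

\section{Setup of the problem}

\subsection{Modes, payoffs and costs}
The horizon is $[0,1]$, with $\Delta t=1/N$ and $t_n=n\Delta t$. The market is an uncontrolled Markov chain $X_0,\dots,X_N$, and there are $D\ge2$ modes. A plant that moves from mode $i$ to mode $j$ at date $n<N$ earns $\Delta t\,f_j(t_n,X_n)-c_{ij}(t_n,X_n)$. As in \cite{AAO}, a \emph{cost matrix} satisfies
\[
c_{ii}=0,\qquad c_{ij}>0\quad(i\ne j),\qquad c_{il}\le c_{ij}+c_{jl}.
\]
The terminal payoff is zero, except in Theorem~\ref{thm:robust}.

\subsection{The algorithm}
For $y\in\R^D$ put $\Phi_c(y)_i=\max_j(y_j-c_{ij})$. Let $S_n$ be a finite-dimensional space of square-integrable functions of $X_n$ that contains the constants. Starting with $\V_N$ equal to the terminal payoff, the algorithm computes
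\begin{equation}\label{eq:scheme}
R_n=\Pi_n\V_{n+1}(X_{n+1}),\qquad y_n=\Delta t\,f(t_n,\cdot)+R_n,\qquad \V_n=\Phi_{c(t_n,\cdot)}(y_n).
\end{equation}
In the \emph{exact scheme}, $\Pi_n$ is the $L^2$ projection onto $S_n$, applied to each coordinate. The \emph{sampled scheme} is Algorithm~1 of \cite{AAO}. It simulates $M$ independent paths and, from each path at each date, $m_Y\ge1$ fresh one-step successors. It averages $\V_{n+1}$ over the successors and fits these averages by least squares. By OLS we mean that $S_n$ consists of the affine functions of the state. Degree one is also the choice of \cite{AAO} in dimension greater than two.

The \emph{learned strategy} moves from mode $i$ to a maximizer $j$ of $y_{n,j}-c_{ij}$, and takes $j\neq i$ if there is such a maximizer. This is the rule of \cite{AAO}, with a convention for ties between destinations. We write $J_i$ for its expected payoff on a new path started in mode $i$, with $X_0$ drawn from the initial law. We call $\E\V_{0,i}(X_0)$ the \emph{reported value}. For the sampled scheme, both are conditional on the training data.

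\subsection{Metrics}
Let $\C$ be a nonempty compact set of cost matrices. Consider all Markov chains, all spaces $S_n$, all cost functions with values in $\C$, and all payoffs with $\E f_i(t_n,X_n)^2\le1$ for every $i$ and $n$. Taking suprema over these problems with $N$ dates, define for the exact scheme
\[
W_N(\C)=\sup\max_i\E\V_{0,i}(X_0),\qquad L_N(\C)=\sup\max_i\,(-J_i).
\]
The expected payoffs of the optimal strategy and of the myopic strategy lie in $[-\sqrt D,\sqrt D]$. Up to a bounded term, $W_N$ is therefore the worst overvaluation, and $L_N$ is the worst shortfall against either strategy.

\section{Theoretical guarantees and their limits}

Let $H=\{y\in\R^D:\sum_iy_i=0\}$, and let $y^\circ$ denote the orthogonal projection of $y$ onto $H$. Define
\begin{align*}
K_c&=\{y\in\R^D: y_i\ge y_j-c_{ij}\text{ for all }i,j\},\\
F_i(c)&=\{y\in K_c\cap H: y_i=y_j-c_{ij}\text{ for some }j\ne i\},\qquad F_i=\bigcup_{c\in\C}F_i(c).
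\end{align*}
Thus $F_i$ consists of the centered value vectors at which it is optimal to leave mode $i$. It is compact. For $c\in\C$ and $j\ne i$, it contains the centered column $P^j(c)=(-c_{\cdot j})^\circ$.

Let $\mathcal B$ be the set of symmetric positive semidefinite $D\times D$ matrices with $B\one=0$ and $\tr B=1$. The \emph{index} of $\C$ is
\begin{equation}\label{eq:nu}
\nu(\C)=\min_{B\in\mathcal B}\sigma(B),\qquad \sigma(B)=\sum_{i=1}^D\max_{y\in F_i}(By)_i .
\end{equation}
For finite $\C$, each $F_i$ is a finite union of polytopes, so \eqref{eq:nu} is a semidefinite program.

\begin{theorem}\label{thm:main}
Let $\C$ be a nonempty compact set of cost matrices. The following hold for all large $N$, with constants that depend only on $\C$.
\begin{enumerate}
\item[(a)] If $\nu(\C)<0$, then $W_N\asymp1$ and $L_N\asymp\sqrt N$.
\item[(b)] If $\nu(\C)=0$, then $W_N\gtrsim\sqrt N$ and $L_N\gtrsim\sqrt N$. If in addition some minimizer in \eqref{eq:nu} has rank $D-1$, then $W_N\asymp L_N\asymp\sqrt N$.
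\item[(c)] If $\nu(\C)>0$, then $W_N\asymp L_N\asymp N$.
\end{enumerate}
In particular, $\sup_NW_N<\infty$ if and only if $\nu(\C)<0$. The lower bounds are attained with $\dim S_n\le D$.
\end{theorem}

\begin{corollary}\label{cor}
\
\begin{enumerate}
\item[(a)] We have $\nu(\C)<0$ if $D=2$; if each matrix in $\C$ has all its off-diagonal entries equal; or if $D=3$ and $\C$ is a single matrix with strict triangle inequalities.
\item[(b)] For $D\ge3$, $\kappa\ge1$ and the costs $c_{ij}=s_i+s_j$ $(i\ne j)$ with $s\in[1,\kappa]^D$,
\[
\nu=\frac{(D-2)\kappa-D}{D-1}.
\]
\item[(c)] For a plant of $k$ units, that is, modes $\{0,1\}^k$ with the Hamming distance as cost, $\nu$ is negative for $k=1$, zero for $k=2$ and positive for $k\ge3$.
\end{enumerate}
In \textup{(b)} and \textup{(c)} the exact orders of growth are as follows.
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
Price range & Units & $W_N$ & $L_N$\\
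\midrule
$\kappa<D/(D-2)$ & $k=1$ & $1$ & $\sqrt N$\\
$\kappa=D/(D-2)$ & $k=2$ & $\sqrt N$ & $\sqrt N$\\
$\kappa>D/(D-2)$ & $k\ge3$ & $N$ & $N$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The costs of the high-dimensional benchmark in \cite{AAO} fall under (a). The family in (b) is a bounded model of costs that add up the prices of the fuels involved in a switch, as in their fuel management benchmark. With ten modes, a highest price more than $25\%$ above the lowest already allows linear divergence.

\section{Divergence on fixed problems}

The extremal chains in Theorem~\ref{thm:main} depend on $N$. We now fix a continuous-time problem and refine only the grid. In both examples the market is a Brownian motion, so the Euler scheme is exact.

\subsection{Example 1: Three modes}
Identify $\R^4$ isometrically with $\{z\in\mathbb C^3:z_1+z_2+z_3=0\}$. Let $X$ be a standard Brownian motion in this space with a standard Gaussian initial value. We express the data through $z=x/\sqrt{1+t}$.

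Fix a smooth $\eta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $j\ne k$ put
\begin{equation}\label{eq:ex1}
\zeta_{jk}=\frac{z_j\,\overline{(z_k-z_j)}}{\sqrt{1+|z|^2}},\qquad
c_{jk}=10-9\,\eta(\Im\zeta_{jk})\,\eta(\Re\zeta_{jk}-10\Im\zeta_{jk}),\qquad f_j=\Re z_j .
\end{equation}
The off-diagonal costs are smooth, Lipschitz in $x$, and lie in $[1,10]$. Appendix~\ref{app:three} shows that they satisfy the strict triangle inequality. Since $\E f_j^2=2/3$, the true expected value is at most $\sqrt3$ in absolute value.

\begin{theorem}\label{thm:three}
There is $\gamma>0$ such that, for all large $N$, the exact OLS scheme for \eqref{eq:ex1} satisfies
\[
\E\V_{0,j}(X_0)\ge\gamma N\quad\text{and}\quad J_j\le-\gamma N,\qquad j=1,2,3.
\]
For each such $N$ and each fixed $m_Y$, the sampled OLS scheme satisfies the same inequalities with probability tending to one as $M\to\infty$.
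\end{theorem}

By Corollary~\ref{cor}(a), the exact scheme cannot behave in this way with two modes and costs in a compact set. Nor can it with three modes and constant costs satisfying the strict triangle inequality.

\subsection{Example 2: A switch at every date}
Let $Q$ be the set of the $16$ points of $\{-1,1\}^5$ whose coordinates have product $1$. The market is $X_t=\xi+\varsigma W_t$, where $\xi$ is uniform on $Q$ and $W$ is an independent standard Brownian motion in $\R^5$. For $a\in Q$ let $\psi_a(x)=(1+a\cdot x)/2$. Then $\psi_a(a)=3$, and $\psi_a(b)=\pm1$ for all other $b\in Q$.

The modes are the $32$ pairs $(a,\tau)\in Q\times\{-1,1\}$. For $b\in Q$, let $c^b$ be the path distance in the following tree on the modes.
\begin{itemize}
\item The modes $(b,1)$ and $(b,-1)$ are joined by an edge of length $2$.
\item If $\psi_a(b)=1$, then $(a,\tau)$ is joined to $(b,-\tau)$ by an edge of length $1$.
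\item If $\psi_a(b)=-1$, then $(a,\tau)$ is joined to $(b,\tau)$ by an edge of length $6$.
\end{itemize}
Take a smooth, Lipschitz partition of unity $(\phi_b)_{b\in Q}$ on $\R^5$ with $\phi_b=1$ within distance $1$ of $b$. The running payoff, the costs and the terminal payoff are
\begin{equation}\label{eq:ex2}
f=0,\qquad c(x)=\sum_b\phi_b(x)\,c^b,\qquad g_i(x)=-\sum_b\phi_b(x)\,c^b_{i,(b,1)}.
\end{equation}
The costs are symmetric and independent of time, with off-diagonal entries in $[1,14]$. The terminal payoff is consistent with them, since $g(x)\in K_{c(x)}$. As $-8\le g_i\le0$, the true value lies in $[-8,0]$.

\begin{theorem}\label{thm:robust}
For every sufficiently small $\varsigma>0$ there is $C$ such that the following holds for all $N$, $M$ and $m_Y$. With probability at least $1-C/M-CNe^{-M/C}$, the sampled OLS scheme for \eqref{eq:ex2} satisfies
\[
\E\V_{0,i}(X_0)\ge2N-9\quad\text{and}\quad J_i\le-(N-1)\qquad\text{for every mode }i,
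\]
and, on a set of new paths of probability at least $0.99$, its strategy switches at each of the dates $1,\dots,N-1$.
\end{theorem}

\section{Discussion and conclusion}

\subsection{Implications}
A regression that averages its responses with nonnegative weights stays within their range \cite{Gor}. In Example~2, $k$-NN therefore reports a value in $[-8,0]$ for every $k$, $M$ and $N$, while OLS reports at least $2N-9$. This is a provable form of the robustness of $k$-NN observed in \cite{AAO}.

For least squares, the index $\nu$ can be examined before any simulation, because it depends only on the costs. Good behavior with uniform costs does not carry over to general costs, not even to those of three identical on/off units.

\subsection{Limitations}
Theorem~\ref{thm:main} is a worst-case statement about exact regressions. A positive index does not make every problem diverge, and a negative index gives boundedness, not accuracy. The constant $\gamma$ in Theorem~\ref{thm:three} may be very small, and we do not bound the sample size that theorem needs. All results concern the untruncated scheme \eqref{eq:scheme}. They do not cover regression on realized cash flows.

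\subsection{Future work}
If $\nu=0$ and every minimizer has rank below $D-1$, our proofs only place $W_N$ and $L_N$ between the orders $\sqrt N$ and $N$. Their exact growth in that case is left open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

The upper bounds come from an energy inequality built on a minimizer of \eqref{eq:nu}. The lower bounds come from a Markov chain built on a solution of the dual problem. In this appendix, constants depend only on $\C$, the unit vectors of $\R^D$ are $e_i$, and $c_{\min}>0$ is the least off-diagonal entry of a matrix in $\C$.

The map $\Phi_c$ is monotone, fixes $K_c$ pointwise, and commutes with adding multiples of $\one$. We also need the following facts.

\begin{lemma}\label{lem:phi}
Let $v=\Phi_c(y)$ and $r=v-y$. Then $v\in K_c$ and $\min_ir_i=0$, and $r_i>0$ implies $v^\circ\in F_i(c)$. Moreover, $\Phi_c(z-\varepsilon e_i)=z$ for $z\in F_i(c)$ and $\varepsilon\ge0$.
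\end{lemma}

\begin{proof}
The triangle inequality gives $v_j-c_{ij}=\max_l(y_l-c_{jl}-c_{ij})\le v_i$. Clearly $r\ge0$, and $r_i=0$ at a largest coordinate of $y$. If $r_i>0$, then $v_i=y_j-c_{ij}\le v_j-c_{ij}\le v_i$ for some $j\ne i$. Finally, $\Phi_c(z-\varepsilon e_i)\le z$ by monotonicity. Equality holds in the coordinates other than $i$ because one may stay, and in coordinate $i$ by the definition of $F_i(c)$.
\end{proof}

\subsection{Upper bounds}
Evaluate all functions along the chain, and put
\[
r_n=\V_n-y_n,\qquad u_n=\V_n-R_n=r_n+\Delta t\,f(t_n,X_n),\qquad d_n=\V_{n+1}-R_n.
\]
Each coordinate of $d_n$ is orthogonal to $S_n$. In particular $\E d_n=0$, so $\E\V_0=\sum_n\E u_n$ and
\begin{equation}\label{eq:mean}
\Big|\E\V_{0,i}-\sum_{n<N}\E r_{n,i}\Big|\le1.
\end{equation}
By Lemma~\ref{lem:phi}, $|\V_{n+1}^\circ|\le C$. Hence $\|y_n^\circ\|_{L^2}\le C$. As $r_{n,i}\le\sqrt2|y_n^\circ|$, we always have $W_N\le CN$. Also $L_N\le CN$, since there are at most $N$ switches.

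\begin{lemma}\label{lem:energy}
Let $B\in\mathcal B$ satisfy $\sigma=\sigma(B)\le0$. Then
\[
\sum_{n<N}\E\Big[\frac{|\sigma|}{D}\sum_ir_{n,i}+\frac12u_n^TBu_n+\frac12d_n^TBd_n\Big]\le C.
\]
\end{lemma}

\begin{proof}
Put $w_i=\max_{y\in F_i}(By)_i-\sigma/D$ and $q(y)=\frac12y^TBy-w\cdot y$. Since $w\in H$, the function $q$ depends only on $y^\circ$. Hence $q$ and $\nabla q$ are bounded on $\bigcup_{c\in\C}K_c$. Also $\partial_iq(y)\le\sigma/D$ when $y^\circ\in F_i$. Expanding $q$ around $\V_n$ and using Lemma~\ref{lem:phi}, we get
\begin{align*}
q(\V_n)&=q(R_n)+\nabla q(\V_n)\cdot u_n-\tfrac12u_n^TBu_n\\
&\le q(R_n)+\frac\sigma D\sum_ir_{n,i}+C\Delta t\,|f(t_n,X_n)|-\tfrac12u_n^TBu_n.
\end{align*}
By orthogonality, $\E q(R_n)=\E q(\V_{n+1})-\frac12\E\, d_n^TBd_n$. Take expectations and sum over $n$.
\end{proof}

If $\nu<0$, the lemma and \eqref{eq:mean} give $W_N\le C$. The choice $f_i\equiv1$ gives $W_N\ge1$.

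Next suppose that $\sigma(B)\le0$ for some $B\in\mathcal B$ of rank $D-1$. This is the extra assumption in (b), and it holds in (a) by continuity of $\sigma$. The lemma and the Cauchy--Schwarz inequality give
\[
\sum_n\E|u_n^\circ|+\sum_n\E|d_n^\circ|\le C\sqrt N.
\]
Since $r_n$ has a zero coordinate, $r_{n,i}\le\sqrt2|r_n^\circ|\le\sqrt2(|u_n^\circ|+\Delta t|f|)$. Thus $W_N\le C\sqrt N$.

Let $\mu_n$ be the mode chosen at date $n$, with $\mu_{-1}=i$. The payoff at that date equals $\V_{n,\mu_{n-1}}-R_{n,\mu_n}$. Therefore
\[
J_i=\E\V_{0,i}+\sum_n\E d_{n,\mu_n}.
\]
The average of the coordinates of $d_n$ has mean zero, so $|\E d_{n,\mu_n}|\le\E|d_n^\circ|$. By \eqref{eq:mean}, $\E\V_{0,i}\ge-1$. Hence $L_N\le C\sqrt N$.

\subsection{Lower bounds}\

\emph{Step 1: the dual problem.} The expression $\sum_i(Bm_i)_i$ is bilinear on the compact convex sets $\mathcal B$ and $\prod_i\conv F_i$. By the minimax theorem there are $m_i\in\conv F_i$ with $\sum_i(Bm_i)_i\ge\nu$ for all $B\in\mathcal B$. Regard $A=\sum_ie_i^\circ m_i^T$ as an operator on $H$. Taking $B$ of rank one gives
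\begin{equation}\label{eq:dual}
x^TAx\ge\nu|x|^2,\qquad x\in H.
\end{equation}
Choose a finitely supported random triple $(I,Z,c)$ such that $I$ is uniform on the modes, $c\in\C$, $Z\in F_I(c)$ and $\E[Z\mid I=i]=m_i$.

\emph{Step 2: a stationary move.} Let $0<\varepsilon\le1$ and $\ell=\lceil1/\varepsilon\rceil$. Put $\varepsilon_0=\varepsilon$ if $\nu\ge0$, and $\varepsilon_0=0$ otherwise. Let $T$ be an operator on $H$ of norm at most one. Both $\varepsilon$ and $T$ are chosen in Step~3. There is a random orthogonal map $O$ of $H$ with $\E O=T$: replace each singular value of $T$ by a random sign with that mean.

The state has one of four types, which never changes, and it carries a vector $Y\in H$. Types 1, 2 and 3 each have probability $p$. All types but the first use one fixed cost matrix $c^*\in\C$, and we write $P^j=P^j(c^*)$.
\begin{enumerate}
\item The state is $(I,Z,c)$, the cost matrix is $c$, and $Y=Z-\varepsilon_0e_I^\circ$. The state does not move.
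\item $Y$ is uniform on the sphere of radius $\delta=c_{\min}/2$ in $H$. It moves to $OY$, with a fresh copy of $O$.
\item The state is a uniform $k\in\mathbb Z/2\ell\mathbb Z$, and it moves to $k+1$. Here $Y=P^1+(|k|/\ell)(P^2-P^1)$, where $|k|$ is the cyclic distance to $0$.
\item $Y=0$, and the state does not move.
\end{enumerate}
A move preserves this law. For types 2--4 we have $Y\in K_{c^*}$, and we put $Z=Y$. By Lemma~\ref{lem:phi}, for every type and with its own cost matrix,
\begin{equation}\label{eq:push}
\Phi(Y)^\circ=Z,\qquad \Phi(Y)-Y=\begin{cases}\varepsilon_0e_I&\text{for type 1},\\0&\text{otherwise.}\end{cases}
\end{equation}
Since $|Z|\le C$, we can fix $p\in(0,1/3]$, depending only on $\C$, so that $\E|Z|^2\le1/4$.

\emph{Step 3: the regression almost restores $Y$.} A prime denotes a value after one move. Let $\Delta=Z'-Y$, and let $\Pi$ be the projection onto the affine functions of $Y$. By stationarity, $\E\Delta=p\varepsilon_0\E e_I^\circ=0$.

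Put $\beta=(D-1)/\delta^2$. The conditional means of $\Delta Y^T$ for types 1, 2 and 3 are
\[
\frac{\varepsilon_0A-\varepsilon_0^2\,\mathrm{Id}}{D},\qquad\frac{T-\mathrm{Id}}{\beta},\qquad-\frac12\E\big[(Y'-Y)(Y'-Y)^T\mid\text{type 3}\big].
\]
The last formula holds because $(Y,Y')$ is exchangeable for type 3, by the symmetry $k\mapsto-k-1$. Thus
\[
\E[\Delta Y^T]=p\Big(\frac{\varepsilon_0A}{D}+\frac{T-\mathrm{Id}}{\beta}+E_\varepsilon\Big),\qquad\|E_\varepsilon\|\le C\varepsilon^2,
\]
where $E_\varepsilon$ does not depend on $T$. Type 2 ensures that the covariance of $Y$ on $H$ is at least $(p/\beta)\mathrm{Id}$. Hence $\|\Pi\Delta\|_{L^2}\le C\|\E[\Delta Y^T]\|$.

If $\nu>0$, take $T=\mathrm{Id}-\beta(\varepsilon A/D+E_\varepsilon)$. By \eqref{eq:dual}, $\|T\|^2\le1-2\beta\varepsilon\nu/D+C\varepsilon^2$. This is at most one for a small $\varepsilon$ that does not depend on $N$. With this choice $\Pi\Delta=0$.

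If $\nu\le0$, take $T=(\mathrm{Id}+\beta\varepsilon_0A/D)^{-1}$. It equals $\mathrm{Id}$ when $\nu<0$. When $\nu=0$, it exists and has norm at most one by \eqref{eq:dual}. Now $T-\mathrm{Id}=-\beta\varepsilon_0A/D+O(\varepsilon^2)$, so $\|\Pi\Delta\|_{L^2}\le C_1\varepsilon^2$ for some $C_1\ge1$. Take $\varepsilon=(2C_1N)^{-1/2}$.

In every case, $\|\Pi\Delta\|_{L^2}\le\Delta t/2$.

\emph{Step 4: the problem.} Let $n_0=\lfloor N/2\rfloor$.
\begin{itemize}
\item For $n\ge n_0$, let $X_{n+1}=X_n$, let $S_n$ be the affine functions of $Z$, and let $f=NZ/(N-n_0)$.
\item For $n<n_0$, let the chain make the move of Step~2, let $S_n$ be the affine functions of $Y$, and let $f=-N\,\Pi\Delta$.
\end{itemize}
In both cases $\E|f|^2\le1$.

Each $K_c$ is convex and contains $0$, so $\V_n=\frac{N-n}{N-n_0}Z$ for $n\ge n_0$. In particular $\V_{n_0}=Z$. If $n<n_0$ and $\V_{n+1}^\circ=Z'$, then $y_n^\circ=-\Pi\Delta+\Pi Z'=Y$, and \eqref{eq:push} gives $\V_n^\circ=Z$. By induction this holds for all $n<n_0$. From \eqref{eq:mean} and \eqref{eq:push},
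\[
\E\V_{0,i}\ge n_0p\,\varepsilon_0/D-1.
\]

On a path of type 3, any $2\ell$ consecutive dates before $n_0$ include one with $y_n^\circ=P^1$ and one with $y_n^\circ=P^2$. When $y_n^\circ=P^j$, the strategy leaves every mode other than $j$. It therefore switches at least once during these dates, and
\[
J_i\le\sqrt D-c_{\min}\,p\,\lfloor n_0/(2\ell)\rfloor .
\]
Inserting the values of $\varepsilon$ from Step~3 gives all the remaining bounds. \qed

\begin{remark}
The convention of switching at ties is not essential here. Multiplying $Y$ by $1+N^{-2}$ for type 3, and keeping $Z=\Phi(Y)^\circ$, makes these switches strictly preferred. It changes $\Pi\Delta$ by $O(N^{-2})$, which the payoff absorbs.
\end{remark}

\section{Proof of Corollary~\ref{cor}}

The sign of $\sigma(B)$ is unchanged by scaling $B$, so we normalize the trace only in (b).

(a) Let $B$ be the projection onto $H$. If $D=2$ and $y\in F_i(c)$, then $y_i=-c_{ij}/2<0$. Suppose next that all off-diagonal costs equal $s$. If $y\in F_i(c)$ and $y_j=y_i+s$, then $y_l\ge y_j-s=y_i$ for every $l$, so $y_i\le-s/D$. In both cases $\sigma(B)<0$.

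For a single matrix with $D=3$, write, with indices modulo $3$,
\[
c_{i,i\pm1}=s_i+s_{i\pm1}\pm\tau+w_i-w_{i\pm1}.
\]
Removing $w$ translates all the $F_i$ by the same vector. This leaves $\sigma$ unchanged because $\one^TB=0$, so assume $w=0$. The strict triangle inequalities say that $3|\tau|<2s_l$ for every $l$. Take the weighted Laplacian $(By)_i=\sum_{l\ne i}(y_i-y_l)/(s_is_l)$.

Suppose that $y\in F_i$ has $y_j-y_i=s_i+s_j\pm\tau$ with $j=i\pm1$, and let $l$ be the third mode. From $y_l\ge y_j-c_{lj}$ we get $y_l-y_i\ge s_i-s_l\pm2\tau$. Therefore
\[
(By)_i\le-\frac1{s_j}-\frac1{s_l}+\frac1{s_i}\Big(\frac{|\tau|}{s_j}+\frac{2|\tau|}{s_l}\Big)<\frac2{s_i}-\frac1{s_j}-\frac1{s_l}.
\]
The right-hand sides sum to zero over $i$, so $\sigma(B)<0$.

(b) The function $\sigma$ is convex and invariant under permutations of the modes. Averaging over permutations shows that the projection onto $H$, divided by $D-1$, is a minimizer. It has rank $D-1$.

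Translate $y\in F_i(c)$ along $\one$ so that $y_i=-s_i$ and $y_j=s_j$. Then $y_l\ge-s_l$ for the other modes, and
\[
Dy_i^\circ\le-(D-1)s_i-s_j+\sum_{l\ne i,j}s_l\le(D-2)\kappa-D.
\]
Equality holds at $P^j(c)$ when $s_i=s_j=1$ and all other prices equal $\kappa$. This gives the formula for $\nu$.

(c) The case $k=1$ is covered by (a). In general, $F_a$ consists of the centered $1$-Lipschitz functions on the cube that increase by $1$ along some edge out of the vertex $a$. Write $\chi_S(x)=(-1)^{\sum_{l\in S}x_l}$ and $\chi_l=\chi_{\{l\}}$.

Let $k=2$. The graph Laplacian $B$ has rank $3$, and $(By)_a\le-1+1=0$ on $F_a$. On the other hand, $F_0$ contains both of $\pm(\chi_1-\chi_2)/2$. By translation, each $F_a$ contains a pair of opposite vectors, so $\sigma\ge0$ on $\mathcal B$. Thus $\nu=0$, with a minimizer of rank $D-1$.

Let $k\ge3$. After centering, the following functions belong to $F_0$:
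\begin{itemize}
\item $\frac12\chi_{\{1,\dots,k\}}+2\cdot1_{\{x=(1,0,\dots,0)\}}$, whose top Fourier coefficient is $\frac12-2^{1-k}>0$;
\item $\frac12(\chi_S-\chi_l)$, for $2\le|S|<k$ and $l\notin S$;
\item $\frac12(\chi_i+\chi_j-\chi_l)$ for distinct $i,j,l$. The average of these is $\frac1{2k}\sum_l\chi_l$.
\end{itemize}
Start with the first function. Add large multiples of functions of the second kind to make all coefficients with $2\le|S|<k$ positive. Then add a large multiple of $\frac1{2k}\sum_l\chi_l$ and normalize. The result is some $m\in\conv F_0$ whose nonconstant Fourier coefficients are all positive.

Its translates $m_a(x)=m(x\oplus a)$ lie in $\conv F_a$. The symmetric matrix $A=(m(x\oplus a))_{a,x}$ is positive definite on $H$. Hence $\sigma(B)\ge\tr(BA)>0$ for every $B\in\mathcal B$.

The table now follows from Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

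Symmetry reduces the exact scheme to a recursion for one complex number. We show that this number moves away from zero and then keeps rotating.

For $j\ne k$, let $l$ be the third mode, and write $w=z_k-z_j$ and $\lambda=z_j/w$. The cost $c_{jk}$ equals $10$ outside the open cone
\[
U_{jk}=\{w\ne0,\ 0<10\Im\lambda<\Re\lambda\}.
\]
On this cone $z_j=\lambda w$, $z_k=(1+\lambda)w$ and $z_l=-(1+2\lambda)w$. Thus $|z_j|<|z_k|<|z_l|$, and the six cones are disjoint. So at most one off-diagonal cost differs from $10$, which gives the strict triangle inequality. The costs are invariant under $z\mapsto e^{\ii\theta}z$, and they are equivariant under permutations of the coordinates.

\subsection{Reduction to one complex number}
Let $Z$ be standard Gaussian on the state space. Then $\Re Z$ and $\Im Z$ are independent standard Gaussians on the plane $H\subset\R^3$. For $a\in\mathbb C$ put
\[
y^a(z)=\Re(\bar az),\qquad r^a(z)=\Phi_{c(z)}(y^a(z))-y^a(z).
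\]
The projection of $\Phi_{c(Z)}(y^a(Z))$ onto the affine functions of $Z$ commutes with permutations. Any linear map $H\to\R^3$ with this property is a multiple of the inclusion. The projection therefore has the form $\Gamma(a)\one+y^{G(a)}$. Taking moments gives
\[
\Gamma(a)=\frac13\E\sum_jr_j^a(Z),\qquad G(a)=\frac12\E\sum_j\Phi_{c(Z)}(y^a(Z))_jZ_j=a+\frac12\E\sum_jr^a_j(Z)Z_j .
\]
Both functions are continuous, $\Gamma$ is radial and nonnegative, and $G(e^{\ii\theta}a)=e^{\ii\theta}G(a)$.

The function $G$ is bounded, because $\sum_jZ_j=0$ and the coordinates of $\Phi$ differ by at most $10$. For $a\neq0$, the coordinates of $y^a(Z)$ differ by more than $10$ with positive probability, so $\Gamma(a)>0$.

Let $Z_n=X_{t_n}/\sqrt{1+t_n}$ and $\varrho_n=\sqrt{(1+t_n)/(1+t_{n+1})}\in[1-\Delta t/2,1]$. Each $Z_n$ is standard Gaussian, and $Z_n-\varrho_nZ_{n+1}$ is centered and independent of $Z_{n+1}$. Regressing a function of $Z_{n+1}$ on $Z_n$, rather than on $Z_{n+1}$, therefore multiplies its slopes by $\varrho_n$. By induction $y_n=h_n\one+y^{a_n}$, where
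\begin{equation}\label{eq:rec}
a_N=h_N=0,\qquad a_n=\Delta t+\varrho_nG(a_{n+1}),\qquad h_n=h_{n+1}+\Gamma(a_{n+1}).
\end{equation}

\subsection{Rotation and growth}

\begin{lemma}\label{lem:rot}
For every real $\rho>0$ we have $\Im G(\rho)>0$.
\end{lemma}

\begin{proof}
Let $\Phi^0$ be the map with all off-diagonal costs equal to $10$. The vector $\Phi^0(y^\rho(Z))$ depends only on $\Re Z$, so it contributes nothing to $\Im G(\rho)$. Outside the six cones $\Phi_c=\Phi^0$. On $U_{jk}$ we have $\Phi_c(y^\rho)-\Phi^0(y^\rho)=s\,e_j$, where
\[
s=\Big(\min\big\{\rho\Re w-c_{jk},\ 10-c_{jk},\ \rho\Re(z_k-z_l)+10-c_{jk}\big\}\Big)_+ .
\]
Consider a circle $\{e^{\ii\theta}z\}\subset U_{jk}$, parametrized by $\varphi=\arg z_j$. The cost $c_{jk}$ is constant on it. The number $w$ has argument $\varphi-\beta$, where $\beta=\arg\lambda\in(0,\pi/2)$. The number $z_k-z_l=2w+3z_j$ has argument $\varphi-\beta'$, for a constant $\beta'\in(0,\beta)$.

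For $0\le\varphi\le\pi$ we have $\cos(\varphi-\beta)\ge\cos(-\varphi-\beta)$, and likewise for $\beta'$. Hence $s(\varphi)\ge s(-\varphi)$, and the average of $s\Im z_j$ over the circle is nonnegative. The average is positive if $c_{jk}=1$ and $\rho|w|\sin\beta>1$, since then $s(\pi/2)>0=s(-\pi/2)$.

These two conditions hold far enough along every ray of $U_{jk}$, and so on a set of positive measure. The Gaussian law is invariant under $z\mapsto e^{\ii\theta}z$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:grow}
There are $\rho_0\in(0,1/20]$ and a nondecreasing function $\alpha$, positive on $(0,\infty)$ and with $\alpha(0)=0$, such that
\[
|G(\rho)-\rho-\alpha(\rho)|\le\alpha(\rho)/8,\qquad0\le\rho\le\rho_0 .
\]
\end{lemma}

\begin{proof}
Suppose that $\sqrt2\rho|\Re z|\le10$. Then the coordinates of $y^\rho(z)$ differ by at most $10$. So $r^\rho=(\rho\Re w-c_{jk})_+e_j$ on $U_{jk}$, and $r^\rho=0$ outside the cones. The complementary event has probability $e^{-25/\rho^2}$, and both $r^\rho$ and the stated expression are always $O(\rho|z|)$.

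Averaging over circles, on which $\lambda$ and $c_{jk}$ are constant, and adding the six cones, we get as $\rho\to0$
\[
G(\rho)-\rho=3\,\E\big[1_{U_{12}}\,\lambda\,(\rho\Re w-c_{12})_+\Re w\big]+O(e^{-24/\rho^2}).
\]
Let $\alpha(\rho)$ be the real part of the main term. It is nondecreasing in $\rho$, and the imaginary part lies in $[0,\alpha(\rho)/10]$.

The point $z^*=(1+\ii/20,\,3+\ii/20,\,-4-\ii/10)$ has $w=2$ and $\lambda=1/2+\ii/40$, so it lies in $U_{12}$. Also $|z^*|^2<27$. For small $\rho$, on the unit ball around $z^*/\rho$ we have $c_{12}=1$, $\Re\lambda\ge1/4$ and $\rho\Re w\ge3/2$. Hence $\alpha(\rho)\ge e^{-14/\rho^2}$ for small $\rho$, and the error term is $o(\alpha(\rho))$.
\end{proof}

\begin{lemma}\label{lem:annulus}
There are $0<\rho_1<\rho_2$ and $\theta_0\in(0,\pi/2)$ such that, for large $N$,
\[
\rho_1\le|a_n|\le\rho_2\quad(0\le n\le N/2),\qquad\arg(a_{n-1}/a_n)\in[\theta_0,\pi-\theta_0]\quad(1\le n\le N/2).
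\]
\end{lemma}

\begin{proof}
Suppose that $|a_{n+1}|\le\rho_0$, and write $\alpha=\alpha(|a_{n+1}|)$. We have $\varrho_n\ge1/2$ and $(1-\varrho_n)|a_{n+1}|\le\Delta t/20$. Lemma~\ref{lem:grow} and \eqref{eq:rec} give
\begin{align*}
\Re a_n&\ge\Re a_{n+1}+\tfrac{19}{20}\Delta t-\tfrac18\alpha\qquad\text{if }\Re a_{n+1}\ge0,\\
|a_n|&\ge|a_{n+1}|+\tfrac7{16}\alpha-\tfrac{21}{20}\Delta t .
\end{align*}
Follow the recursion from $a_N=0$ until it first leaves the disc of radius $\rho_0$. While $\alpha\le4\Delta t$, the real part grows by at least $0.45\Delta t$ per step. Once $\alpha>4\Delta t$, the modulus grows by at least $0.7\Delta t$ per step, and $\alpha$ stays above $4\Delta t$. The exit therefore takes at most $4\rho_0N+2\le N/2$ steps.

Always $|a_n|\le\rho_2:=1+\sup|G|$. By Lemma~\ref{lem:rot}, we can choose $\rho_1\in(0,\rho_0]$ with $|G|\ge2\rho_1$ on $[\rho_0,\rho_2]$. By Lemma~\ref{lem:grow}, $|G(\rho)|>\rho$ on $[\rho_1,\rho_0]$. So the minimum of $|G|$ on $[\rho_1,\rho_2]$ exceeds $\rho_1$. Since $a_n=G(a_{n+1})+O(\Delta t)$, the annulus $\rho_1\le|a|\le\rho_2$ is invariant for large $N$.

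On this annulus, $G(a)/a$ ranges over a compact subset of the open upper half-plane. This gives $\theta_0$.
\end{proof}

\subsection{Conclusion of the proof}
By Lemma~\ref{lem:annulus},
\[
\E\V_{0,j}(X_0)\ge\E y_{0,j}(X_0)=h_0\ge\lfloor N/2\rfloor\min_{[\rho_1,\rho_2]}\Gamma ,
\]
and the minimum is positive.

For the strategy, take a block of $\ell=\lceil2\pi/\theta_0\rceil+1$ consecutive dates in $[0,N/2]$, starting at $n'$. Over the block, $\arg a_n$ makes at least a full turn in steps of at most $\pi-\theta_0$. It therefore visits every closed arc of length $\pi-\theta_0$. So for each $v\in\mathbb C$, some date $n$ of the block satisfies
\begin{equation}\label{eq:visit}
\Re(\bar a_nv)\le-\rho_1|v|\sin(\theta_0/2).
\end{equation}

Let $\Lambda=(7+\rho_2)/(\rho_1\sin(\theta_0/2))$. Consider the event that $\Lambda\le|Z_{n',j}|\le2\Lambda$ for $j=1,2,3$, and that $|Z_n-Z_{n'}|\le1$ throughout the block. For large $N$ its probability is at least some $p_0>0$, independent of $N$ and of the block. On this event, \eqref{eq:visit} with $v=Z_{n',j}$ shows that every mode $j$ has a date in the block with $y_j^{a_n}(Z_n)\le-7$.

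The coordinates of $y^{a_n}$ sum to zero. At that date some other coordinate is therefore at least $3.5$, and it exceeds the $j$th by at least $10.5$. This is more than any switching cost, so the strategy cannot stay in one mode throughout the block. Each switch costs at least $1$, whence
\[
J_j\le\sqrt3-p_0\lfloor N/(2\ell)\rfloor .
\]
This proves the claim for the exact scheme, with strict inequalities if $\gamma$ is small.

Finally, fix $N$ and $m_Y$. A change of size $\epsilon$ in the coefficients of $R_{n+1}$ changes $\V_{n+1}(x)$ by $O(\epsilon(1+|x|))$. By the law of large numbers and backward induction, all sampled coefficients converge in probability to the exact ones as $M\to\infty$. So does the reported value. The argument for the strategy uses only a bounded set of states and has a margin of $1/2$. It therefore applies to all coefficients close enough to the exact ones. \qed

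\section{Proof of Theorem~\ref{thm:robust}}

We first find a cycle of period two when $\varsigma=0$. We then show that it survives both the Brownian noise and the sampling.

\subsection{The cycle}
For $s=\pm1$ define an affine map $y^s:\R^5\to\R^{32}$ by
\[
y^s_{(a,\tau)}(x)=(2+\tau s/2)\,\psi_a(x).
\]

\begin{lemma}\label{lem:cycle}
Let $s=\pm1$.
\begin{enumerate}
\item[(a)] For $b\in Q$ we have $y^s_{(b,s)}(b)=15/2$, and $y^s_{(b,s)}(b)-y^s_j(b)\ge c^b_{j,(b,s)}+1$ for all $j\ne(b,s)$.
\item[(b)] Under the uniform law on $Q$, the projection of $b\mapsto-c^b_{i,(b,s)}$ onto the affine functions is $y_i^{-s}-9/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distance from $(a,\tau)$ to $(b,s)$ in $c^b$ is $1-\tau s$, $2+\tau s$ or $7-\tau s$, according as $\psi_a(b)$ is $3$, $1$ or $-1$. In these three cases, the gap in (a) minus the cost equals $1$, $\frac72-\frac32\tau s$ and $\frac52+\frac32\tau s$. This proves (a).

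The three distances are given by the single formula
\[
c^b_{(a,\tau),(b,s)}=\tfrac92-(\tfrac52-\tau s)\psi_a(b)+4(1-\tau s)1_{\{b=a\}}.
\]
The functions $1,x_1,\dots,x_5$ are orthonormal on $Q$, so the projection of $1_{\{b=a\}}$ is $\psi_a/8$. This proves (b).
\end{proof}

We identify an affine function with its coefficient vector in $\R^6$, with the Euclidean norm. An affine map $y$ is \emph{of type $s$} if $y=h\one+y^s+u$, where $h$ is any scalar affine function and $|u_i|\le\delta$ for all $i$.

By Lemma~\ref{lem:cycle}(a) and the triangle inequality, we can fix $\delta\in(0,1)$ so small that two statements hold whenever $y$ is of type $s$, $b\in Q$ and $|x-b|\le\delta$:
\begin{itemize}
\item for every mode $i$, the unique maximizer of $y_j(x)-c_{ij}(x)$ is $j=(b,s)$;
\item the function $\omega=\max_j(y^s+u)_j$ satisfies $|\omega(x)-15/2|\le1/10$.
\end{itemize}
For a map of type $s$ we can thus write
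\begin{equation}\label{eq:form}
\Phi_{c(x)}(y(x))=(h(x)+\omega(x))\one+v(x).
\end{equation}
Here $v_i(x)=-c^b_{i,(b,s)}$ if $|x-b|\le\delta$. Everywhere, $-14\le v_i\le0$ and $|\omega(x)|\le C(1+|x|)$. The terminal payoff also has this form, with $s=1$, $h=-15/2$, $\omega=15/2$ and $v=g$.

\subsection{One sampled step}
Let $X_n^k$, $k\le M$, be the training states at date $n$. Let $\xi^k$ be their starting points, and let $\widetilde X^{k,l}_{n+1}$, $l\le m_Y$, be their successors. For a small $\epsilon>0$, let $\Omega_n$ be the event that the following hold.
\begin{enumerate}
\item The empirical Gram matrix of the vectors $(1,X_n^k)$ is at least $\frac12\mathrm{Id}$.
\item For each $a\in Q$, the least-squares fit of the responses $1_{\{\xi^k=a\}}$ is within $\epsilon$ of $\psi_a/8$.
\item The average over $k$ and $l$ of $(1+|\widetilde X^{k,l}_{n+1}|)^2\,1\{|\widetilde X^{k,l}_{n+1}-\xi^k|>\delta\}$ is at most $\epsilon^2$.
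\end{enumerate}
As $\varsigma\to0$, the corresponding population quantities tend to $\mathrm{Id}$, $\psi_a/8$ and $0$, uniformly in time. Each empirical moment involved is an average over $k$ of independent variables whose sub-exponential norms are bounded uniformly in $n$, $N$ and $m_Y$. For $\varsigma$ small in terms of $\epsilon$, Bernstein's inequality therefore gives $\mathbb P(\Omega_n^c)\le Ce^{-M/C}$.

Under (1), the fit of any responses has norm at most $\sqrt2$ times their root mean square. Suppose that $\Omega_n$ holds and that $\V_{n+1}$ has the form \eqref{eq:form}, with sign $s$ and with $h=h_{n+1}$. By (2), (3) and Lemma~\ref{lem:cycle}(b), the fit of $v_i$ is within $C\epsilon$ of $y_i^{-s}-9/2$. By (3), the fit of $\omega$ is within $\sqrt2/10+C\epsilon$ of the constant $15/2$. These bounds are deterministic on $\Omega_n$, with absolute constants. Fix $\epsilon$ so that they are at most $\delta$ and $1/4$, respectively.

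All modes use the same design, and the fit is linear in the responses. Hence $y_n=R_n$ is of type $-s$, with
\begin{equation}\label{eq:h}
h_n=h_{n+1}+3+b_n+\zeta_n,\qquad|b_n|\le1/4.
\end{equation}
Here $\zeta_n$ is the fit of the responses $\nabla h_{n+1}\cdot m_Y^{-1}\sum_l(\widetilde X^{k,l}_{n+1}-X_n^k)$. By induction, on $\bigcap_n\Omega_n$ the map $y_n$ is of type $(-1)^{N-n}$ for every $n<N$.

\subsection{The strategy}
Take $\varsigma$ so small that $\sup_{t\le1}|\varsigma W_t|\le\delta$ with probability at least $0.99$. On such a new path, the strategy chooses the mode $(\xi,(-1)^{N-n})$ at date $n$. It thus pays $2$ at each of the dates $1,\dots,N-1$. No cash flow on any path is positive, so $J_i\le-1.98(N-1)$.

\subsection{The reported value}
Let $\mathcal G_{n+1}$ be generated by all the training paths and by the successors used in the regressions at dates after $n$. Put $\bar\zeta_n=\zeta_n$ if $\Omega_m$ holds for all $m>n$, condition (1) holds at date $n$, and $|h_{n+1}|\le4N+8$. Otherwise put $\bar\zeta_n=0$.

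These conditions are $\mathcal G_{n+1}$-measurable. Given $\mathcal G_{n+1}$, the responses that define $\zeta_n$ are independent and centered, with variance at most $\varsigma^2\Delta t|h_{n+1}|^2$. Thus the $\bar\zeta_n$ are martingale differences as $n$ decreases, and
\[
\E|\bar\zeta_n|^2\le12\,\varsigma^2\Delta t\,(4N+8)^2/M .
\]
By Doob's inequality, $\max_n|\sum_{m\ge n}\bar\zeta_m|\le N/4$ with probability at least $1-C/M$.

On the intersection of this event with $\bigcap_n\Omega_n$, backward induction in \eqref{eq:h} gives
\[
\bar\zeta_n=\zeta_n,\qquad\big|h_n-\big(3(N-n)-15/2\big)\big|\le N/2,\qquad|h_n|\le4N+8 .
\]
Since $X_0=\xi$ is centered, $\E h_0(X_0)\ge5N/2-15/2$. At the points of $Q$ we have $\omega+v_i\ge7.4-8$. By \eqref{eq:form}, $\E\V_{0,i}(X_0)\ge2N-9$. \qed

\end{document}
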